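\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Rh}{\hat{\mathbf{R}}}
\newcommand{\Rc}{\check{\mathbf{R}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\wh}{\hat{\mathbf{w}}}
\newcommand{\wc}{\check{\mathbf{w}}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
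\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\op}{o_{\mathrm{p}}(1)}
\newcommand{\toprob}{\overset{\mathrm{p}}{\to}}

\begin{document}

\title{A Short Proof of Oracle Consistency in Space-Time Adaptive Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adaptive matched filter requires an estimate of a $p\times p$ interference covariance matrix, often from a number of samples comparable to $p$. Robinson, Malinas, and Hero introduced oracle consistency as a criterion for such estimates and used random matrix theory to show that it can be met in the spiked model. This paper proves their existence theorem in one line (Theorem~1): the oracle lies within a bounded Frobenius distance of the identity matrix, whatever the training data. The same line identifies all oracle-consistent estimators in that model. Their optimality, false-alarm, and detection theorems (Theorems~2--4), which do not assume the spiked model, follow from two second-moment computations. As a supplement, the Ledoit--Wolf estimator of the original proof is shown to be oracle consistent with four moments in place of sixteen.
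\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pace-time} adaptive processing detects a radar target by applying a linear filter designed to suppress clutter and jamming. The filter depends on the interference covariance, which must be estimated from $n$ training vectors of dimension $p$. The sample covariance serves well once $n$ exceeds about $2p$ \cite{RMB,Robey}. With fewer samples, it is usual to keep its eigenvectors and modify its eigenvalues.

Robinson, Malinas, and Hero \cite{RMH} analyzed this practice as $n$ and $p$ grow in proportion. They call an estimator \emph{oracle consistent} if it approaches, in normalized Frobenius norm, the best matrix with the sample eigenvectors. They prove that such an estimator exists in Johnstone's spiked model \cite{Johnstone}, and that any such estimator gives an asymptotically optimal filter with predictable error rates. Their existence proof uses the Mar\v{c}enko--Pastur law, two eigenvector theorems of Ledoit and P\'ech\'e \cite{LP}, the uniform consistency theorem of Ledoit and Wolf \cite{LW}, and a stability lemma for isotonic regression.

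They also point to a second example, the estimator of Donoho, Gavish, and Johnstone \cite{DGJ}, which rests on the asymptotics of spiked eigenvalues and eigenvectors. Their sequel \cite{RMH2} drops the spiked assumption, replaces the oracle by a limiting shrinkage function, and again relies on \cite{LP,LW}. Benaych-Georges \cite{BG} has shortened the proof of the Ledoit--P\'ech\'e formula, and Robinson and Latimer \cite{RL} have obtained rates for the Ledoit--Wolf estimator from local laws.

The four theorems of \cite{RMH} need no random matrix theory. We keep their numbering.
\begin{itemize}
\item Theorem~\ref{thm:exist}, the main result, gives existence through a deterministic inequality with an explicit rate.
\item Theorem~\ref{thm:opt} gives optimality among shrinkage estimators.
\item Theorem~\ref{thm:pfa} gives the limiting false-alarm rate.
\item Theorem~\ref{thm:pd} gives confidence intervals for the detection rate.
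\end{itemize}
The ingredients are familiar. The oracle is known to be an orthogonal projection of the population covariance \cite{LP,LW12}. Moreover, \cite[Appendix~C]{RMH} shows along the way, by means of \cite{LP}, that the oracle eigenvalues are close to $1$ on average. Our observation is that this closeness is an elementary inequality and already proves the theorem.

Section~\ref{sec:back} sets up the problem. Section~\ref{sec:opt} treats existence and optimality, and Section~\ref{sec:perf} the error rates. Section~\ref{sec:ex} turns to data-dependent estimators, including the one built in \cite{RMH}; Theorems~1--4 do not depend on it. Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:back}

The model is that of \cite{RMH}. A prime denotes conjugate transpose, $\|\cdot\|$ the Euclidean or operator norm, and $\|\cdot\|_\F$ the Frobenius norm. The $n$th problem has dimension $p=p_n$, and one tests
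\[
\begin{array}{ll}
\fH_0^n: & \bx\sim\mathcal{CN}(\mathbf{0},\R_n),\\
\fH_1^n: & \bx\sim\mathcal{CN}(a\bs_n,\R_n),
\end{array}
\]
where $a\neq0$ is fixed and the eigenvalues of $\R_n$ lie in a fixed interval $[1,M]$. The steering vector $\bs_n$ is uniform on the unit sphere of $\mathbb{C}^p$. The training vectors $\bx_1,\dots,\bx_n$ form the columns of $\X_n$, and $\bS_n=\X_n\X_n'/n$.

Let $\fF_n$ be the $\sigma$-field generated by $\X_n$ and by any randomization used in choosing eigenvectors. The steering vector, $\fF_n$, and the disturbance in $\bx$ are independent. In \cite{RMH} the training vectors are Gaussian and $p_n/n\to\gamma\in(0,1)\cup(1,\infty)$. Until Section~\ref{sec:ex} we assume only that $p_n\to\infty$, and $\X_n$ may have any distribution.

Limits are taken as $n\to\infty$, and the subscript $n$ is dropped in proofs. We write $\op$ for a term that tends to zero in probability, and $Y_n\lesssim Y_n^\circ$ when $\max\{Y_n-Y_n^\circ,0\}=\op$.

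For a positive-definite estimate $\Rh$, put $\wh=\Rh^{-1}\bs$. The adaptive matched filter \cite{Robey} compares
\[
T=|\wh'\bx|^2/(\wh'\bs)
\]
with a threshold $\tau\ge0$. Its behavior is governed by
\begin{equation}\label{eq:xinu}
\xi=\frac{\wh'\R\wh}{\wh'\bs},\qquad
\nu=\frac{|a|\,\wh'\bs}{(\wh'\R\wh)^{1/2}}.
\end{equation}
Indeed, given $\bs$ and $\fF_n$, the scalar $\wh'\bx$ is complex Gaussian with variance $\wh'\R\wh$. Hence, with $W\sim\mathcal{CN}(0,1)$, the conditional law of $T$ is that of
\begin{equation}\label{eq:law}
\xi|W|^2\ \text{ under }\fH_0^n,\qquad
\xi|\nu+W|^2\ \text{ under }\fH_1^n.
\end{equation}
The conditional false-alarm and detection rates are therefore
\begin{equation}\label{eq:rates}
p_{\rm fa}^n(\tau)=e^{-\tau/\xi_n},\qquad
p_{\rm d}^n(\tau)=Q(\tau/\xi_n,\nu_n^2),
\end{equation}
where
\[
Q(\alpha,\beta)=\sum_{k\ge0}\frac{e^{-\beta}\beta^k}{k!}
\int_\alpha^\infty\frac{z^ke^{-z}}{k!}\,dz
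\]
is the probability that $|\sqrt\beta+W|^2>\alpha$. The function $Q$ is continuous. For $\alpha>0$ it is strictly increasing in $\beta$, being a Poisson average of a strictly increasing sequence.

Filters are ranked by the normalized signal-to-interference-plus-noise ratio \cite{RMB},
\begin{equation}\label{eq:eta}
\eta(\bs,\Rh,\R)=\frac{\Phi(\wh)}{\bs'\R^{-1}\bs},\qquad
\Phi(\bw)=\frac{|\bw'\bs|^2}{\bw'\R\bw}.
\end{equation}

\begin{definition}[\cite{RMH}]\label{def:shr}
An estimator $\Rh_n$ is a \emph{shrinkage estimator} if
\begin{itemize}
\item[(i)] $\Rh_n=\U_n\mathbf{D}_n\U_n'$, with $\U_n$ a unitary matrix of eigenvectors of $\bS_n$ and $\mathbf{D}_n$ positive and diagonal;
\item[(ii)] $\limsup_n\|\Rh_n\|$ and $\sup_n\|\Rh_n^{-1}\|$ are almost surely bounded.
\end{itemize}
\end{definition}

\section{Optimal Shrinkage Estimators}\label{sec:opt}

Let $\U_n=[\bu_{n,1},\dots,\bu_{n,p}]$ be a unitary matrix of eigenvectors of $\bS_n$. The corresponding \emph{oracle} is
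\[
\R_n^*=\sum_{i=1}^p d^*_{n,i}\,\bu_{n,i}\bu_{n,i}',\qquad
d^*_{n,i}=\bu_{n,i}'\R_n\bu_{n,i}.
\]
Its eigenvalues lie in $[1,M]$. Put $L_p(\A,\mathbf{B})=\|\A-\mathbf{B}\|_\F^2/p$.

\begin{definition}[\cite{RMH}]
Given oracles $\R_n^*$, a shrinkage estimator $\Rh_n$ is \emph{oracle consistent} if $L_p(\Rh_n,\R_n^*)\toprob0$.
\end{definition}

\begin{thm}\label{thm:exist}
Suppose that all but at most $r$ eigenvalues of $\R_n$ equal $1$, with $r$ fixed. Then an oracle-consistent estimator exists. In fact $\Rh_n=\I$ is one: for every value of the training data and every oracle,
\[
L_p(\I,\R_n^*)\le r(M-1)^2/p.
\]
\end{thm}

\begin{proof}
The matrix $\I=\U\I\U'$ satisfies Definition~\ref{def:shr}. Since $\U'(\R^*-\I)\U$ is the diagonal part of $\U'(\R-\I)\U$,
\[
\|\R^*-\I\|_\F^2\le\|\R-\I\|_\F^2\le r(M-1)^2.\qedhere
\]
\end{proof}

The triangle inequality now describes every solution.

\begin{cor}\label{cor:all}
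Under the hypothesis of Theorem~\ref{thm:exist}, a shrinkage estimator $\Rh_n$ is oracle consistent if and only if $L_p(\Rh_n,\I)\toprob0$.
\end{cor}

\begin{rem}
Theorem~1 of \cite{RMH} also takes $\R_n$ diagonal and the spikes fixed. Neither is needed, and $r$ may grow as $o(p)$. Remark~1 of \cite{RMH} allows non-Gaussian data with sixteen moments and suggests that four should do. The proof above needs none, and it also covers $\gamma=1$.
\end{rem}

From here to the end of Section~\ref{sec:perf}, $\R_n$ need not be spiked. We compare filters directly with the oracle filter. Write
\[
\bw_n^*=(\R_n^*)^{-1}\bs_n,\qquad
\sigma_n=\bs_n'\bw_n^*\in[1/M,1].
\]

\begin{lem}\label{lem:key}
\textup{(a)} If $\Rh_n$ is oracle consistent, then $\|\wh_n-\bw_n^*\|=\op$.

\textup{(b)} Let $\Rc_n$ be the oracle, or any shrinkage estimator with the same $\U_n$, and let $\wc_n=\Rc_n^{-1}\bs_n$. Then
\[
\wc_n'\R_n\bw_n^*=\wc_n'\bs_n+\op.
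\]
\end{lem}

\begin{proof}
See Appendix~\ref{app:key}.
\end{proof}

Part (b) with $\Rc_n=\R_n^*$ gives the first relation below. For oracle-consistent $\Rh_n$, the other two follow from it by part (a), since $\|\bw_n^*\|\le1$ and $\|\R_n\|\le M$:
\begin{equation}\label{eq:three}
\begin{aligned}
\bw_n^{*\prime}\R_n\bw_n^*&=\sigma_n+\op,\\
\wh_n'\R_n\wh_n&=\sigma_n+\op,\\
\wh_n'\bs_n&=\sigma_n+\op.
\end{aligned}
\end{equation}

\begin{thm}\label{thm:opt}
Every oracle-consistent $\Rh_n$ satisfies
\[
\eta(\bs_n,\Rh_n,\R_n)-\eta(\bs_n,\R_n^*,\R_n)\toprob0.
\]
Moreover, $\eta(\bs_n,\Rc_n,\R_n)\lesssim\eta(\bs_n,\Rh_n,\R_n)$ for every shrinkage estimator $\Rc_n$ with the same $\U_n$ as the oracle.
\end{thm}

\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

\section{Performance Analysis of Oracle Consistent Estimators}\label{sec:perf}

Both error rates depend on the estimator only through $\xi_n$ and $\nu_n$. As in the proofs of \cite{RMH}, the vector under test is Gaussian.

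\begin{lem}\label{lem:xi}
For oracle-consistent $\Rh_n$, we have $\xi_n=1+\op$ and $\nu_n=|a|\sqrt{\sigma_n}+\op$.
\end{lem}

\begin{proof}
Substitute \eqref{eq:three} in \eqref{eq:xinu} and use $1/M\le\sigma_n\le1$.
\end{proof}

\subsection{False-Alarm Rate}

\begin{thm}\label{thm:pfa}
For oracle-consistent $\Rh_n$ and each $\tau\ge0$, we have $p_{\rm fa}^n(\tau)\toprob e^{-\tau}$.
\end{thm}

\begin{proof}
Combine \eqref{eq:rates} with Lemma~\ref{lem:xi}.
\end{proof}

\subsection{Detection Rate}

The estimate of $\nu_n$ used in \cite{RMH} is $\hat\nu_n=\sqrt{T_n}$. Let $\Pr_1$ denote probability under $\fH_1^n$, given $\bs_n$ and $\fF_n$.

\begin{lem}\label{lem:nu}
For oracle-consistent $\Rh_n$ and each $t\ge0$, we have $\Pr_1[|\hat\nu_n-\nu_n|\ge t]\lesssim e^{-t^2}$.
\end{lem}

\begin{proof}
By \eqref{eq:law} we may take $\hat\nu=\sqrt\xi\,|\nu+W|$. Then
\[
|\hat\nu-\nu|\le\sqrt\xi\,|W|+\delta,\qquad
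\delta=|\sqrt\xi-1|\,\nu.
\]
The probability is thus at most $\exp(-\max\{t-\delta,0\}^2/\xi)$, which tends in probability to $e^{-t^2}$ by Lemma~\ref{lem:xi}.
\end{proof}

\begin{thm}\label{thm:pd}
Let $\Rh_n$ be oracle consistent, $\tau\ge0$, and $0\le q<1$. Put $t=\sqrt{-\log(1-q)}$ and $\hat\nu_{n\pm}=\max\{0,\hat\nu_n\pm t\}$. Then
\[
q\lesssim{\Pr}_1\bigl[\,Q(\tau,\hat\nu_{n-}^2)\le p_{\rm d}^n(\tau)\le Q(\tau,\hat\nu_{n+}^2)\,\bigr].
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:pd}.
\end{proof}

\section{Data-Dependent Estimators}\label{sec:ex}

We return to the spiked model of Theorem~\ref{thm:exist}. The identity settles existence, but it is not a practical recommendation: with strong clutter, $r(M-1)^2/p$ is large at realistic dimensions. Corollary~\ref{cor:all} also applies to estimators that adapt to the clutter.

\subsection{Low-Rank Estimators}

Any shrinkage estimator with all but $o(p)$ eigenvalues equal to $1$ is oracle consistent, by Corollary~\ref{cor:all} and Definition~\ref{def:shr}(ii). Provided $\limsup_n\|\bS_n\|$ is almost surely bounded, this includes the rank-constrained maximum-likelihood estimator \cite{Kang} with unit noise floor and any rank bound $o(p)$. It keeps the leading sample eigenvalues that exceed $1$ and sets the others to $1$.

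\subsection{The Ledoit--Wolf Direct Estimator}

The witness used in \cite{RMH} is built as follows. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\X_n'\X_n/n$, whose nonzero spectrum is that of $\bS_n$. Let $h=n^{-0.35}$, with $n\ge8$ so that $h<1/2$, and let $K(t)=\sqrt{4-t^2}/(2\pi)$. Define
\[
\zeta(z)=\frac1n\sum_{j=1}^n\int_{-2}^{2}\frac{K(t)\,dt}{\mu_j(1+ht)-z},\qquad\im z>0,
\]
and use boundary values on the real axis. Ledoit and Wolf \cite{LW} replace each eigenvalue $\lambda$ of $\bS_n$ by\footnote{These are the formulas of \cite{LW} in Stieltjes-transform notation. Their transcription in \cite[Appendix~C]{RMH} differs by apparent misprints: factors of $\pi$, a linear term in the density estimate, and the normalization for $p>n$.}
\[
\tilde d(\lambda)=
\begin{cases}
1/\bigl(\lambda|\zeta(\lambda)|^2\bigr), & \lambda>0,\\[2pt]
1/\bigl((p/n-1)\zeta(0)\bigr), & \lambda=0,\ p>n.
\end{cases}
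\]
If $\X_n$ is not of full rank, set $\tilde d(0)=1$. Following \cite{RMH}, clip these values to $[1,\max\{1,\|\bS_n\|\}]$ and project the resulting vector onto the cone of nondecreasing vectors. Attaching the sample eigenvectors, in order of increasing eigenvalue, gives the \emph{LWD estimator}.

\begin{prop}\label{prop:lwd}
Assume the hypothesis of Theorem~\ref{thm:exist}, and let $p_n/n\to\gamma\in(0,1)\cup(1,\infty)$. Let $\Z_n=\R_n^{-1/2}\X_n$ have independent entries with mean zero, variance one, and uniformly bounded fourth moments. Suppose $\limsup_n\|\bS_n\|$ is almost surely bounded. Then the LWD estimator is oracle consistent, and $L_p(\Rh_n,\R_n^*)\to0$ almost surely.
\end{prop}

\begin{proof}
See Appendix~\ref{app:lwd}, which does not use the theorems of \cite{LP} or \cite{LW}.
\end{proof}

The condition on $\|\bS_n\|$ enters only because the estimator is clipped at that level. It holds for Gaussian data, and whenever the $\Z_n$ are corners of one i.i.d.\ array with a finite fourth moment \cite[Chapter~5]{BS}.

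\section{Conclusion}\label{sec:concl}

Oracle-consistent estimators exist in the spiked model because taking the diagonal part of a matrix cannot increase its Frobenius norm. Their detection properties follow from two averages over the steering vector. The short proof also shows a limit of the criterion: with finitely many bounded spikes, it cannot tell an estimator that learns the clutter from one that ignores it. A criterion that can do so would have to let the spikes grow, weight the steering vectors toward the clutter subspace, or use an unnormalized loss as in \cite{DGJ}.

\appendices

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

By the conditional Markov inequality, it suffices in each part to show that the second moment of the error, given $\fF_n$, is $\op$.

(a) We have $\bw^*-\wh=\Rh^{-1}(\Rh-\R^*)(\R^*)^{-1}\bs$. Since $\E[\bs\bs']=\I/p$ and $\|(\R^*)^{-1}\|\le1$,
\[
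\E\bigl[\|\bw^*-\wh\|^2\mid\fF_n\bigr]\le\|\Rh^{-1}\|^2L_p(\Rh,\R^*)=\op.
\]

(b) The error is $\mathbf{v}'\A\mathbf{v}$, where $\mathbf{v}=\U'\bs$ and
\[
\A=\U'\Rc^{-1}\bigl(\R(\R^*)^{-1}-\I\bigr)\U.
\]
If $\check d_i$ are the eigenvalues of $\Rc$, then
\[
A_{ii}=\check d_i^{-1}(\bu_i'\R\bu_i/d_i^*-1)=0.
\]
Given $\fF_n$, the vector $\mathbf{v}$ is uniform on the sphere. The products $\bar v_iv_j$ with $i\ne j$ are orthogonal in $L^2$, because the phase of each coordinate can be rotated separately. Their second moments are equal and sum to at most $1$. Hence
\[
\E\bigl[|\mathbf{v}'\A\mathbf{v}|^2\mid\fF_n\bigr]
\le\frac{\|\A\|_\F^2}{p(p-1)}
\le\frac{(M+1)^2\|\Rc^{-1}\|^2}{p-1}=\op.
\]

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}

The denominator $\bs'\R^{-1}\bs$ in \eqref{eq:eta} lies in $[1/M,1]$, so it is enough to compare values of $\Phi$. By \eqref{eq:three}, both $\Phi(\wh)$ and $\Phi(\bw^*)$ equal $\sigma+\op$. This is the first claim.

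For the second, $\wc'\R\wc\ge\|\Rc\|^{-2}$, and $\|\Rc\|$ is bounded in probability. Lemma~\ref{lem:key}(b) and the Cauchy--Schwarz inequality therefore give
\begin{align*}
\Phi(\wc)^{1/2}&=\frac{|\wc'\R\bw^*|}{(\wc'\R\wc)^{1/2}}+\op\\
&\le(\bw^{*\prime}\R\bw^*)^{1/2}+\op=\sqrt\sigma+\op.
\end{align*}

\section{Proof of Theorem~\ref{thm:pd}}\label{app:pd}

The cases $q=0$ and $\tau=0$ are trivial. Otherwise let $J=[|a|/(2\sqrt M),2|a|]$ and fix $0<\epsilon<\min\{t,\min J\}$. By strict monotonicity,
\begin{equation}\label{eq:sand}
Q(\tau,(\nu-\epsilon)^2)<Q(\tau/\xi,\nu^2)<Q(\tau,(\nu+\epsilon)^2)
\end{equation}
for $\xi=1$ and all $\nu\in J$. By continuity and compactness, the same holds for all $\xi$ in a neighborhood of $1$ and all $\nu\in J$. Lemma~\ref{lem:xi} then shows that $(\xi_n,\nu_n)$ satisfies \eqref{eq:sand}, with $\nu_n\in J$, on an event whose probability tends to one. This event is determined by $\bs_n$ and $\fF_n$.

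On that event, $|\hat\nu_n-\nu_n|<t-\epsilon$ implies $\hat\nu_{n-}\le\nu_n-\epsilon$ and $\hat\nu_{n+}\ge\nu_n+\epsilon$. The interval in the theorem then contains $p_{\rm d}^n(\tau)$. By Lemma~\ref{lem:nu}, its conditional coverage probability is at least $1-e^{-(t-\epsilon)^2}-\op$. Let $\epsilon\downarrow0$.

\section{Proof of Proposition~\ref{prop:lwd}}\label{app:lwd}

By Theorem~\ref{thm:exist}, it suffices to check Definition~\ref{def:shr}(ii) and to show that $L_p(\Rh_n,\I)\to0$ almost surely. The resolvent calculation below is the standard one \cite{BS}. The Frobenius-norm identity used in it is a staple of local laws \cite{ESY}, and the use of bounded differences follows \cite{EK}. Two classical results are quoted.
\begin{itemize}
\item \emph{Mar\v{c}enko--Pastur} \cite[Theorem~3.10]{BS}. Under our assumptions on $\Z_n$, the spectral distribution of $\Z_n'\Z_n/n$ converges weakly, almost surely, to a law $F$. This law has mass $\max\{1-\gamma,0\}$ at $0$ and density $\sqrt{(b_+-x)(x-b_-)}/(2\pi x)$ on $B=[b_-,b_+]$, where $b_\pm=(1\pm\sqrt\gamma)^2$.
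\item \emph{McDiarmid} \cite{McD}. If a real function $f$ of $n$ independent arguments changes by at most $\Delta$ when one argument changes, then $\Pr[|f-\E f|>\epsilon]\le2e^{-2\epsilon^2/(n\Delta^2)}$.
\end{itemize}
Below, $n$ is large and $C$ denotes constants independent of $n$. Note that $b_->0$, since $\gamma\ne1$.

\emph{Step 1: a quadratic equation.}
For $y=\im z>0$, put
\[
\phi(z)=\frac1n\sum_{j=1}^n\frac{z}{\mu_j-z}.
\]
Direct computation gives
\begin{equation}\label{eq:pick}
y|\phi'(z)|\le\im\phi(z)\le|\phi(z)|\le|z|/y,
\end{equation}
where $\phi'$ is the derivative. For $\lambda\in B$, the polynomial $P_\lambda(w)=w^2+(\lambda+1-\gamma)w+\lambda$ has discriminant $(\lambda-b_-)(\lambda-b_+)\le0$. Its roots are thus $\omega(\lambda)$ and $\overline{\omega(\lambda)}$, with $\im\omega\ge0$ and $|\omega|^2=\lambda$. Let
\[
\Omega_n=\{(\lambda,z):\lambda\in B,\ |z-\lambda|\le n^{-1/4},\ y\ge n^{-2/5}\}.
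\]
We show that $\E|\phi(z)-\omega(\lambda)|\to0$ uniformly on $\Omega_n$.

Let $\G$, $\G_k$, and $\bH$ be the resolvents at $z$ of $\bS$, $\bS-\bx_k\bx_k'/n$, and $\X'\X/n$. Put $g=\tr\G/n$ and $g_k=\bx_k'\G_k\bx_k/n$. Then $\phi=z\tr\bH/n$ and $zg=\phi+1-p/n$. The Schur complement formula gives $-zH_{kk}(1+g_k)=1$. Averaging over $k$ and multiplying by $z$, we get
\begin{equation}\label{eq:quad}
\phi^2+\Bigl(z+1-\frac pn\Bigr)\phi+z=-\frac{z^2}{n}\sum_{k=1}^nH_{kk}(g_k-g).
\end{equation}

Put $m=1+\E|\phi|$. Every resolvent $\A$ of a Hermitian matrix satisfies $\|\A\|_\F^2=\im\tr\A/y$. In particular,
\[
\frac1n\sum_k\E|H_{kk}|^2\le Cm/y.
\]
The Sherman--Morrison formula gives $|\tr(\G_k-\G)|\le1/y$, and the spiked hypothesis gives $|\tr((\R-\I)\G_k)|\le rM/y$. Since $\bx_k$ is independent of $\G_k$, expanding the square and using the fourth-moment bound gives
\[
\E\Bigl|g_k-\frac{\tr(\R\G_k)}{n}\Bigr|^2\le\frac{C\,\E\|\G_k\|_\F^2}{n^2}\le\frac{Cm}{ny}.
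\]
As $ny\ge1$, these bounds yield $\E|g_k-g|^2\le Cm/(ny)$. By Cauchy--Schwarz, the right side of \eqref{eq:quad} has mean absolute value at most $Cm/(\sqrt n\,y)\le Cmn^{-1/10}$.

Replacing $z$ by $\lambda$ and $p/n$ by $\gamma$ in the coefficients of \eqref{eq:quad}, we obtain $\E|P_\lambda(\phi)|\le\delta_nm$, with $\delta_n\to0$ uniformly on $\Omega_n$. Since $\im\phi\ge0$, the root $\omega$ is the nearer one to $\phi$, so $|\phi-\omega|^2\le|P_\lambda(\phi)|$. Thus
\[
(\E|\phi-\omega|)^2\le\delta_n(C+\E|\phi-\omega|),
\]
which proves the claim.

\emph{Step 2: uniformity.}
Changing one column of $\X$ changes $\tr\G$ by at most $2/y$, and so changes $\phi$ by at most $C/(ny)$. McDiarmid's inequality, applied to the real and imaginary parts, gives on $\Omega_n$
\[
\Pr[|\phi-\E\phi|>\epsilon]\le4\exp(-\epsilon^2n^{1/5}/C).
\]
By \eqref{eq:pick}, $\phi$ is $Cn$-Lipschitz on the convex set of values of $z$ that occur in $\Omega_n$. A union bound over a net of mesh $n^{-2}$ with $O(n^4)$ points, and the Borel--Cantelli lemma, show that almost surely
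\begin{equation}\label{eq:local}
\sup_{\Omega_n}|\phi(z)-\omega(\lambda)|\to0.
\end{equation}

\emph{Step 3: the kernel.}
By definition,
\[
z\zeta(z)=\int_{-2}^2\phi\bigl(z/(1+ht)\bigr)K(t)\,dt.
\]
The poles in $t$ lie in the upper half-plane, and $K$ continues analytically to the lower half-plane. We may therefore move the path to the lower semicircle $\Gamma$ from $-2$ to $2$, on which $|K(t)|=|\im t|^{1/2}/\pi$. Now let $z\to\lambda\in B$. For fixed $n$ the integrand is $O(|\im t|^{-1/2})$, which is integrable on $\Gamma$. With $z_t=\lambda/(1+ht)$, we get
\begin{equation}\label{eq:contour}
\lambda\zeta(\lambda)-\omega(\lambda)=\int_\Gamma\bigl(\phi(z_t)-\omega(\lambda)\bigr)K(t)\,dt.
\end{equation}

There is a constant $C_0$ with $|z_t-\lambda|\le C_0h$ and $\im z_t\ge h|\im t|/C_0$. Since $1/4<0.35<2/5$, for each nonreal $t\in\Gamma$ we eventually have $(\lambda,z_t)\in\Omega_n$ for all $\lambda\in B$. By \eqref{eq:local}, the integrand in \eqref{eq:contour} tends to zero for each such $t$, uniformly in $\lambda$.

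To dominate it, note that $y|\phi(x+iy)|$ is nondecreasing in $y$, by \eqref{eq:pick}. Applying \eqref{eq:local} at height $C_0h$ then gives, for large $n$ and all $t$ and $\lambda$,
\[
|\phi(z_t)|\le\frac{C_0h}{\im z_t}\,|\phi(\re z_t+iC_0h)|\le\frac{C}{|\im t|}.
\]
By dominated convergence, $\lambda\zeta(\lambda)\to\omega(\lambda)$ uniformly on $B$, almost surely. Since $|\omega(\lambda)|^2=\lambda$, it follows that $\tilde d\to1$ uniformly on $B$.

\emph{Step 4: clipping and projection.}
The matrices $\X'\X/n$ and $\Z'\Z/n$ differ by rank at most $r$. By interlacing, the empirical law of the $\mu_j$ also tends to $F$. Hence $B$ contains $\min\{n,p\}-o(n)$ eigenvalues of $\bS$. If $\gamma<1$, these are all but $o(p)$ of them.

If $\gamma>1$, the remaining eigenvalues are zero, with $o(p)$ exceptions. Either $\X$ is rank deficient and $\tilde d(0)=1$, or $\zeta(0)\ge(1+2h)^{-1}n^{-1}\sum_j\mu_j^{-1}$. By the portmanteau theorem,
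\[
\liminf_n\frac1n\sum_j\mu_j^{-1}\ge\int\frac{dF(x)}{x}=\frac1{\gamma-1}.
\]
So $\limsup_n\tilde d(0)\le1$, and the clipped value tends to $1$.

In both cases, all but $o(p)$ entries of the clipped vector $\mathbf{d}$ tend to $1$ uniformly, and the rest stay bounded. Thus $\|\mathbf{d}-\mathbf{1}\|^2/p\to0$. Projection onto the cone of nondecreasing vectors is nonexpansive and fixes $\mathbf{1}$, so $L_p(\Rh_n,\I)\to0$. The projection replaces entries by block averages, so the eigenvalues of $\Rh_n$ remain in $[1,\max\{1,\|\bS_n\|\}]$. This gives Definition~\ref{def:shr}(ii) and completes the proof.

\begin{thebibliography}{99}

\bibitem{RMB} I.~S. Reed, J.~D. Mallett, and L.~E. Brennan, ``Rapid convergence rate in adaptive arrays,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~10, pp.~853--863, 1974.

\bibitem{Robey} F.~C. Robey, D.~R. Fuhrmann, E.~J. Kelly, and R.~Nitzberg, ``A CFAR adaptive matched filter detector,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~28, pp.~208--216, 1992.

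\bibitem{RMH} B.~D. Robinson, R.~Malinas, and A.~O. Hero III, ``Space-time adaptive detection at low sample support,'' arXiv:2010.03388, 2020.

\bibitem{Johnstone} I.~M. Johnstone, ``On the distribution of the largest eigenvalue in principal components analysis,'' \emph{Ann. Statist.}, vol.~29, pp.~295--327, 2001.

\bibitem{LP} O.~Ledoit and S.~P\'ech\'e, ``Eigenvectors of some large sample covariance matrix ensembles,'' \emph{Probab. Theory Related Fields}, vol.~151, pp.~233--264, 2011.

\bibitem{LW} O.~Ledoit and M.~Wolf, ``Direct nonlinear shrinkage estimation of large-dimensional covariance matrices,'' Working Paper 264, Dept. of Economics, Univ. of Zurich, 2017. Revised as ``Analytical nonlinear shrinkage of large-dimensional covariance matrices,'' \emph{Ann. Statist.}, vol.~48, pp.~3043--3065, 2020.

\bibitem{DGJ} D.~Donoho, M.~Gavish, and I.~Johnstone, ``Optimal shrinkage of eigenvalues in the spiked covariance model,'' \emph{Ann. Statist.}, vol.~46, pp.~1742--1778, 2018.

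\bibitem{RMH2} B.~D. Robinson, R.~Malinas, and A.~O. Hero III, ``High-dimensional covariance shrinkage for signal detection,'' arXiv:2103.11830, 2021.

\bibitem{BG} F.~Benaych-Georges, ``A short proof of Ledoit--P\'ech\'e's RIE formula for covariance matrices,'' arXiv:2201.05690, 2022.

\bibitem{RL} B.~D. Robinson and V.~Latimer, ``Spectrally robust covariance shrinkage for Hotelling's $T^2$ in high dimensions,'' arXiv:2502.02006, 2025.

\bibitem{LW12} O.~Ledoit and M.~Wolf, ``Nonlinear shrinkage estimation of large-dimensional covariance matrices,'' \emph{Ann. Statist.}, vol.~40, pp.~1024--1060, 2012.

\bibitem{Kang} B.~Kang, V.~Monga, and M.~Rangaswamy, ``Rank-constrained maximum likelihood estimation of structured covariance matrices,'' \emph{IEEE Trans. Aerosp. Electron. Syst.}, vol.~50, pp.~501--515, 2014.

\bibitem{BS} Z.~D. Bai and J.~W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd~ed. Springer, 2010.

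\bibitem{ESY} L.~Erd\H{o}s, B.~Schlein, and H.-T. Yau, ``Semicircle law on short scales and delocalization of eigenvectors for Wigner random matrices,'' \emph{Ann. Probab.}, vol.~37, pp.~815--852, 2009.

\bibitem{EK} N.~El~Karoui, ``Concentration of measure and spectra of random matrices: Applications to correlation matrices, elliptical distributions and beyond,'' \emph{Ann. Appl. Probab.}, vol.~19, pp.~2362--2405, 2009.

\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.

\end{thebibliography}

\end{document}
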